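\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Ball}{\mathbb{B}}

\title{On Composition and Depth in Generalized Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized Barron space $B_\sigma^\varphi$ of Lu and Zhang consists of shallow networks with activation $\sigma$ whose parameters are weighted by a norm function $\varphi$. We determine the cost of composition, and hence of depth, in these spaces. Let $\sigma$ be a smooth activation such as the sigmoid, tanh or GELU, and let $\varphi$ be doubling and of sufficient growth. We prove that a function maps $B_\sigma^\varphi((0,1)^d)$ into itself by composition if and only if it lies locally in the univariate space with norm function $\varphi_d(t)=(1+t)^{(d-1)/2}\varphi(t)$. It follows that networks of any depth, with later layers weighted by a doubling function $\psi$, generate exactly the shallow space if and only if $\psi\gtrsim\varphi_d$. The same exponent governs ReLU networks. Every ReLU network of unit path norm, whatever its depth and width, is uniformly within $\varepsilon$ of a shallow network of Barron norm $C_d\,\varepsilon^{-(d-1)/2}$, and this order is already necessary for two hidden layers.
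\end{abstract}

\maketitle

\section{Introduction}
The comparison of shallow and deep networks is nearly as old as their approximation theory. One hidden layer suffices to approximate every continuous function on a cube \cite{Cy}, and Barron \cite{Ba} found a large class on which the error decays like $n^{-1/2}$ in the number of neurons. Later work measured a network by the size of its parameters and so arrived at Banach spaces of infinitely wide shallow networks \cite{Bach,EMW,HSSB,OWSS,SX}. A deep network is obtained by applying the activation to an element of such a space and forming linear combinations again. To understand depth, one therefore has to know how these spaces behave under composition.

We study this question in the framework of Lu and Zhang \cite{LZ}, which we recall. Let $\Omega=(0,1)^d$. A positive non-decreasing function $\varphi$ is a \emph{norm function} for the activation $\sigma$ if $|\sigma(t)|\le C\varphi(|t|)$. The generalized Barron space $B_\sigma^\varphi(\Omega)$ is defined by the norm
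\begin{equation}\label{eq:barron}
\|f\|_{B_\sigma^\varphi}=\inf\Big\{\int\varphi(\|w\|_1+|b|)\dd|\rho| \;:\; f(x)=\int\sigma(w\cdot x+b)\dd\rho(w,b)\ \text{on }\Omega\Big\},
\end{equation}
where $\rho$ ranges over finite signed Radon measures on $\R^{d+1}$. For a sigmoidal $\sigma$ and $\varphi(t)=1+t$ this is the usual Barron space \cite{HSSB}. The ReLU Barron space $B^1$ is given by the same formula with $\sigma=\ReLU$ and $\varphi(t)=t$. Lu and Zhang showed that $\varphi$ regulates the smoothness of the space, and they proposed extending the framework to deep architectures.

Most of what is known about norms and depth concerns ReLU. Multilayer spaces were introduced in \cite{EW1}. A network with two hidden layers can have infinite shallow norm \cite{OWSS}, and the singular set of a function in $B^1$ cannot be curved \cite{EW2}. Separations that are exponential in the dimension appear in \cite{LGMRA,POWSS}, and \cite{DS} studies separation through approximation rates under a norm budget. Nakhleh and Nowak \cite{NN} constructed deep spaces for non-homogeneous activations, with a cost linear in the parameters, and proved that depth does not enlarge the ReLU space when $d=1$. For $d\ge2$, the best general upper bound we know treats a deep network as an arbitrary Lipschitz function. It gives a shallow norm of order $\varepsilon^{-(d+1)/2}$ at uniform accuracy $\varepsilon$ \cite{Bach,YZ}. In harmonic analysis, finding all functions that act on a given space by composition is a classical problem; see \cite{HKKR} for Fourier algebras and \cite{Bo,BMS} for Sobolev and Besov spaces. We are not aware of a solution for the spaces \eqref{eq:barron} with a sigmoidal activation and $d\ge2$.

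In this work we show that composition costs exactly $(d-1)/2$ orders of growth in the norm function. Throughout, we write
\begin{equation}\label{eq:phid}
\varphi_d(t):=(1+t)^{\frac{d-1}{2}}\varphi(t).
\end{equation}

We prove three results. The first two hold for the admissible pairs $(\sigma,\varphi)$ of Definition~\ref{def:adm}, which include the usual sigmoid and tanh Barron spaces. First, a continuous function $F$ satisfies $F\circ g\in B_\sigma^\varphi(\Omega)$ for all $g\in B_\sigma^\varphi(\Omega)$ if and only if it belongs locally to the univariate space $B_\sigma^{\varphi_d}$ (Theorem~\ref{thm:comp}). For $\varphi(t)=(1+t)^s$ this is the Besov space $\mathsf B^{s+(d+1)/2}_{1,1}$. Second, if the later layers of a deep network are weighted by $\psi$, then the deep and shallow spaces coincide if and only if $\psi\gtrsim\varphi_d$ (Theorem~\ref{thm:depth}). The threshold is the same at every depth. Finally, the shallow norm needed to approximate all deep ReLU networks of unit path norm has exact order $\varepsilon^{-(d-1)/2}$, with constants independent of depth and width (Theorem~\ref{thm:relu}).

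The upper bounds come from one construction. We dominate the network by a convex function, smooth this function by a logarithmic Laplace transform, and cover $\Omega$ by the unit ellipsoids of the resulting Hessian. On each ellipsoid the composition has bounded complexity after an affine change of variables. The total cost is then bounded by a Monge--Amp\`ere integral.

Section~\ref{se:spaces} collects the basic properties of the spaces. The composition theorem is proved in Section~\ref{se:comp}, and Section~\ref{se:deep} treats deep networks. Section~\ref{se:conclusion} lists some open questions. The proof of the covering lemma is given in the appendix.

\section{Generalized Barron spaces and products}\label{se:spaces}
This section is preparatory and uses standard methods. Let $I=(-1,1)$, and let $D$ stand for $\Omega$ or a cube $I^m$. The space $B_\sigma^\varphi(D)$ is defined as in \eqref{eq:barron}. Its elements are real-valued and continuous. We identify $(w,b)$ with the affine function $\ell(x)=w\cdot x+b$. The Euclidean norm is $|\cdot|$, the ball $\{|y|<r\}$ is $\Ball_r$, and $\widehat\Psi(\xi)=\int\Psi(u)e^{-i\xi\cdot u}\dd u$. Central differences are denoted by
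\[
\Delta_h^nF(x)=\sum_{k=0}^n(-1)^k\binom nk F\big(x+(\tfrac n2-k)h\big).
\]

\subsection{Admissible pairs}
\begin{definition}[Weight]
A weight is a non-decreasing function $\omega:[0,\infty)\to[1,\infty)$ such that $\omega(2t+1)\le K\omega(t)$ for all $t\ge0$. We call $K$ its doubling constant.
\end{definition}
Iterating this inequality gives
\begin{equation}\label{eq:doubling}
\omega\big(a(1+t)\big)\le K(1+a)^{\log_2K}\,\omega(t),\qquad a,t\ge0.
\end{equation}
If $\omega$ is a weight, then so is $\omega_d$, defined as in \eqref{eq:phid}.

\begin{definition}[Admissible pair]\label{def:adm}
The pair $(\sigma,\varphi)$ is admissible if there are $\kappa\ge0$ and $s\ge1$ with $s>\kappa$ such that
\begin{enumerate}
\item $\sigma\in C^\infty(\R)$ is not a polynomial, and $|\sigma^{(j)}(t)|\le C_j(1+|t|)^{\kappa-j}$ for all $j\ge0$;
\item $\varphi$ is a weight, and $(1+t)^{-s}\varphi(t)\le C(1+u)^{-s}\varphi(u)$ for $0\le t\le u$.
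\end{enumerate}
\end{definition}

\begin{remark}
The sigmoid, $\tanh$, $\arctan$ and the Gaussian have $\kappa=0$, so they are admissible with $(1+t)^s$ for every $s\ge1$. Softplus, SiLU and GELU have $\kappa=1$ and are admissible with $(1+t)^s$ for $s>1$. If $(\sigma,\varphi)$ is admissible, then $\varphi(t)\gtrsim1+t$, and $(\sigma,\varphi_d)$ is admissible.
\end{remark}

\subsection{An equivalent norm}
Fix $\beta\in C_c^\infty(I)$ with $\beta=1$ on $[-\frac12,\frac12]$. For a weight $\omega$, put
\[
\|f\|_{[\omega]}:=\inf\Big\{\int\omega(\|w\|_1)\dd|\rho|\;:\;f=\int\beta(\ell)\dd\rho(\ell)\ \text{on }D\Big\}.
\]
Neurons with $|b|>1+\|w\|_1$ vanish on $D$, and we always discard them. Hence $\|f\|_{[\omega]}\le\|f\|_{B_\beta^\omega}\le K\|f\|_{[\omega]}$. By \cite[Proposition~2.2]{LZ}, whose proof applies to every $D$, this norm is complete and dominates a multiple of the supremum norm.

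We need the following form of the ridgelet reconstruction formula \cite{Ca,Mu,SM}.

\begin{lemma}\label{lem:ridgelet}
Let $\tau:\R\to\R$ be continuous, of polynomial growth and not a polynomial. For every real $\Psi\in\mathcal S(\R^m)$ there is a real $R\in\mathcal S(\R^{m+1})$, depending linearly and continuously on $\Psi$, such that
\[
\Psi(u)=\iint\tau(p\cdot u+r)R(p,r)\dd p\dd r,\qquad u\in\R^m.
\]
\end{lemma}
\begin{proof}
The distribution $\widehat\tau$ is not supported in $\{0\}$. So there is $\vartheta\in C_c^\infty(\R\setminus\{0\})$ with $\int\tau\widehat\vartheta=1$. The function
\[
R(p,r)=(2\pi)^{-m}\int\widehat\Psi(tp)\,|t|^m\vartheta(t)e^{-itr}\dd t
\]
is a partial Fourier transform of a Schwartz function of $(p,t)$ that depends continuously on $\Psi$. Fourier inversion gives $\int R(p,r-p\cdot u)\dd p=\Psi(u)\widehat\vartheta(r)$. Multiply by $\tau(r)$, integrate in $r$, and take real parts.
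\end{proof}

Take $\tau=\beta$ and substitute affine functions $\ell_i(x)=w_i\cdot x+b_i$ for $u_i$. With \eqref{eq:doubling} we obtain
\begin{equation}\label{eq:atom}
\|\Psi(\ell_1,\dots,\ell_m)\|_{[\omega]}\le C\,\omega\big(\max_i\|w_i\|_1\big).
\end{equation}
Here $C$ is uniform over bounded subsets of $\mathcal S(\R^m)$, depends on $\omega$ only through $K$, and does not depend on $D$. After multiplication by a cutoff, \eqref{eq:atom} shows that restriction to $D$ is continuous from $C^\infty$ into the norm $\|\cdot\|_{[\omega]}$. Thus, if $h_\theta(x)$ is jointly smooth in $(\theta,x)$, then $\theta\mapsto h_\theta$ is norm continuous, and Bochner integration gives
\begin{equation}\label{eq:mink}
\Big\|\int h_\theta\dd\rho(\theta)\Big\|_{[\omega]}\le\int\|h_\theta\|_{[\omega]}\dd|\rho|(\theta).
\end{equation}

\begin{proposition}\label{prop:algebra}
\begin{enumerate}
\item[(i)] For every weight, $\|fg\|_{[\omega]}\le C\|f\|_{[\omega]}\|g\|_{[\omega]}$, where $C$ depends only on $K$.
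\item[(ii)] If $(\sigma,\varphi)$ is admissible, then $\|\cdot\|_{B_\sigma^\varphi(D)}\simeq\|\cdot\|_{[\varphi]}$, with constants independent of $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), multiply two representations and apply \eqref{eq:mink} and \eqref{eq:atom} with $\Psi(u_1,u_2)=\beta(u_1)\beta(u_2)$.

For (ii), write $\sigma(t)=\sum_{j\ge0}2^{j\kappa}\Psi_j(2^{-j}t)$, where $\Psi_0=\beta\sigma$ and
\[
\Psi_j(t)=2^{-j\kappa}\sigma(2^jt)\big(\beta(t)-\beta(2t)\big),\qquad j\ge1.
\]
These functions are bounded in $\mathcal S(\R)$. Let $T=\|w\|_1+|b|$. Only the terms with $2^j\le4(1+T)$ contribute to $\sigma(\ell)$ on $D$, and for these $1+2^{-j}T\le5\cdot2^{-j}(1+T)$. Therefore
\[
\|\sigma(\ell)\|_{[\varphi]}\lesssim\sum_{2^j\le4(1+T)}2^{j\kappa}\varphi(2^{-j}T)\lesssim\varphi(T)\sum_{j\ge0}2^{j(\kappa-s)}.
\]
By \eqref{eq:mink}, $\|\cdot\|_{[\varphi]}\lesssim\|\cdot\|_{B_\sigma^\varphi}$. Conversely, Lemma~\ref{lem:ridgelet} gives $\beta(\ell)=\iint\sigma(p\ell+r)R(p,r)\dd p\dd r$. If $\rho$ represents $f$ with activation $\beta$, then the push-forward of $\rho\otimes R$ under $(\ell,p,r)\mapsto p\ell+r$ represents $f$ with activation $\sigma$. By \eqref{eq:doubling} the cost increases by at most a constant factor.
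\end{proof}

\subsection{Relation with Besov spaces}
In one variable, these spaces are variants of Meyer's bump algebra \cite{Me}.

\begin{proposition}\label{prop:besov}
If $(\sigma,\varphi)$ is admissible with $\varphi(t)=(1+t)^r$, then $B_\sigma^\varphi(I)$ is the Besov space $\mathsf B^{r+1}_{1,1}(I)$, with an equivalent norm.
\end{proposition}
\begin{proof}
By scaling, $\|\beta(w\cdot+b)\|_{\mathsf B^{r+1}_{1,1}(I)}\lesssim(1+|w|)^r$, which gives one embedding. For the other, extend $F\in\mathsf B^{r+1}_{1,1}(I)$ to $\R$ and expand it in Meyer wavelets \cite{Me}:
\[
F=\sum_kc_k\Psi^0(\cdot-k)+\sum_{j\ge0,\,k}c_{jk}\Psi^1(2^j\cdot-k),\qquad \Psi^0,\Psi^1\in\mathcal S(\R).
\]
The sum $\sum|c_k|+\sum2^{jr}|c_{jk}|$ is equivalent to the Besov norm, and \eqref{eq:atom} applies to each term.
\end{proof}

The next estimate will provide lower bounds.

\begin{lemma}\label{lem:diff}
Let $\omega$ be a weight, $n\ge\log_2K$ a positive integer and $\delta>0$. If all nodes of the difference lie in $I$, then
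\[
\omega(1/\delta)\,|\Delta_\delta^nF(t)|\le C(n,K)\,\|F\|_{[\omega]}.
\]
\end{lemma}
\begin{proof}
We have $|\Delta^n_\delta\beta(w\cdot+b)|\lesssim\min\{1,\delta(1+|w|)\}^n$. By \eqref{eq:doubling}, $\omega(1/\delta)\lesssim\min\{1,\delta(1+|w|)\}^{-n}\omega(|w|)$. Multiply these bounds and integrate against $|\rho|$.
\end{proof}

\section{Composition property of generalized Barron spaces}\label{se:comp}
Let $x_0$ be the center of $\Omega$. Fix $g_0\in C^\infty(\R^d)$ such that
\[
g_0(x)=8|x-x_0|-2\qquad\text{for }|x-x_0|\ge\tfrac18 .
\]
Being smooth, $g_0$ belongs to $B_\sigma^\varphi(\Omega)$ for every admissible pair. Our main theorem shows that this single function is the hardest one to compose with.

\begin{theorem}[Composition]\label{thm:comp}
Let $(\sigma,\varphi)$ be admissible and $d\ge1$.
\begin{enumerate}
\item[(i)] Let $F\in B_\sigma^{\varphi_d}(I^m)$, and let $g=(g_1,\dots,g_m):\Omega\to I^m$ satisfy $\|g_i\|_{B_\sigma^\varphi}\le M$ for all $i$. Then
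\[
\|F\circ g\|_{B_\sigma^\varphi(\Omega)}\le C(\sigma,\varphi,d,M)\,\|F\|_{B_\sigma^{\varphi_d}(I^m)}.
\]
\item[(ii)] If $F\in C(\R)$ and $F\circ g_0\in B_\sigma^\varphi(\Omega)$, then
\[
\|F\|_{B_\sigma^{\varphi_d}(I)}\le C(\sigma,\varphi,d)\,\|F\circ g_0\|_{B_\sigma^\varphi(\Omega)}.
\]
\item[(iii)] The map $g\mapsto\sigma(g)$ is continuous on $B_\sigma^\varphi(\Omega)$. For all $g$ and all sufficiently large $\lambda$,
\[
\|\sigma(g)\|_{B_\sigma^\varphi}\lesssim\varphi_d\big(\|g\|_{B_\sigma^\varphi}\big),\qquad \|\sigma(\lambda g_0)\|_{B_\sigma^\varphi}\gtrsim\varphi_d(\lambda).
\]
\end{enumerate}
In particular, $F\in C(\R)$ maps $B_\sigma^\varphi(\Omega)$ into itself by composition if and only if $F(a\,\cdot)\in B_\sigma^{\varphi_d}(I)$ for every $a>0$.
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:besov}, the functions acting on the usual sigmoid Barron space are exactly those that lie locally in $\mathsf B^{(d+3)/2}_{1,1}$. Sufficiency does not follow from the embedding of smooth functions into Barron spaces. That embedding requires about $d/2$ derivatives, whereas here $F\circ g$ need not be twice continuously differentiable.
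\end{remark}

\subsection{Partitions adapted to a convex function}
Let $\lambda\ge1$, and let $G:\R^d\to\R$ be $\lambda$-Lipschitz with $G-|x|$ convex. The Legendre transform $G^*(p)=\sup_x(x\cdot p-G(x))$ is bounded below, infinite for $|p|>\lambda$, and finite on some ball of radius one. Hence
\[
\Phi_G(x):=\log\int_{\R^d}e^{x\cdot p-G^*(p)}\dd p
\]
is finite and smooth. Its derivatives at $x$ are the cumulants of the log-concave probability measure
\[
\dd\mu_x(p)=e^{x\cdot p-G^*(p)-\Phi_G(x)}\dd p .
\]
In particular, $\bar p(x)=\nabla\Phi_G(x)$ is the mean of $\mu_x$, and $\Sigma(x)=\nabla^2\Phi_G(x)>0$ is its covariance.

Let $q$ be the density of $z=\Sigma(x)^{-1/2}(p-\bar p(x))$ under $\mu_x$. It is upper semicontinuous and log-concave, with mean zero and identity covariance. Every such density satisfies
\begin{equation}\label{eq:tail}
q(z)\le Ce^{-2c|z|},\qquad\sup q\ge c,
\end{equation}
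with $C$ and $c\in(0,1]$ depending only on $d$. The first bound is a standard property of log-concave densities, see \cite{KS}. The second follows from Chebyshev's inequality.

\begin{lemma}\label{lem:cover}
For $G$ as above, there are finitely many affine maps $T_j(y)=x_j+A_j^{-1}y$, with $A_j$ symmetric and positive definite, and functions $\chi_j\in C_c^\infty(\Ball_{1/2})$, such that
\begin{enumerate}
\item[(a)] $\sum_j\chi_j\circ T_j^{-1}=1$ on $\Omega$, and $|\partial^\alpha\chi_j|\le C_\alpha$ for every $\alpha$;
\item[(b)] $\nabla^2(\Phi_G\circ T_j)(y)\le C\,\mathrm{Id}$ and $\Delta_h^2(G\circ T_j)(y)\le C$ for $|y|\le1$, $|h|\le3\sqrt d$;
\item[(c)] $1\le\|A_j\|\le C\lambda$ and $\sum_j\|A_j\|\le C\lambda^{(d+1)/2}$;
\item[(d)] every hyperplane meets at most $C\lambda^{(d-1)/2}$ of the ellipsoids $T_j(\Ball_2)$.
\end{enumerate}
Here $\|A_j\|$ is the operator norm, and the constants depend only on $d$ and $\alpha$.
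\end{lemma}

The proof is in Appendix~\ref{app:cover}. It combines the logarithmic Laplace transform, used in convex geometry by Klartag \cite{Kl} and Bubeck and Eldan \cite{BE}, with H\"ormander's partitions for slowly varying metrics \cite[Section~1.4]{Ho}. The exponent $(d-1)/2$ is familiar from polytope approximation \cite{Du} and from the plate decomposition of Fourier integral operators \cite{SSS}.

\subsection{The upper bound}
We first treat one outer function, the Gaussian $\gamma(t)=e^{-t^2}$.

\begin{proposition}\label{prop:gauss}
Let $(\sigma,\varphi)$ be admissible. On $\Omega$ there holds $\|\gamma(g)\|_{[\varphi]}\le C(\varphi,d)\,\varphi_d(\|g\|_{[\varphi]})$.
\end{proposition}
\begin{proof}
Let $\lambda=1+\|g\|_{[\varphi]}$. Choose a representation $g=\int\beta(\ell)\dd\rho$ with $\int\varphi(\|w\|_1)\dd|\rho|\le\lambda$, and use it to define $g$ on $\R^d$. Then $\int(1+|w|+|b|)\dd|\rho|\le C\lambda$. No constant below depends on $g$ or on the index $j$.

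\emph{Step 1: a dominating convex function.} Write $\langle t\rangle=\sqrt{1+t^2}$, whose second derivative is $\langle t\rangle^{-3}$. Choose $C_\beta$ with $|\beta''(t)|\le C_\beta\langle t\rangle^{-3}$, and set
\[
G_0(x)=C_\beta\int\langle\ell(x)\rangle\dd|\rho|(\ell).
\]
The functions $G_0$ and $G_0\pm g$ are convex. So is $G_0+|g|=\max(G_0+g,G_0-g)$. We apply Lemma~\ref{lem:cover} to the $C\lambda$-Lipschitz function
\[
G=G_0+(G_0+|g|)+|x|.
\]
All three summands have non-negative second differences. Hence (b) gives
\begin{equation}\label{eq:second}
\Delta_h^2(G_0\circ T_j)(y)\le C,\qquad\Delta_h^2|g\circ T_j|(y)\le C\qquad(|y|\le1,\ |h|\le3\sqrt d).
\end{equation}

\emph{Step 2: the neurons on one ellipsoid.} Fix $j$. For a neuron $\ell$ let $\eta=A_j^{-1}w$, so that $\ell(T_jy)=\ell(x_j)+\eta\cdot y$. If $|\ell(x_j)|>1+|\eta|$, then $\beta(\ell(T_jy))=0$ for $|y|\le1$. Divide the other neurons into
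\[
\mathcal L_j=\{|\ell(x_j)|\le1+|\eta|,\ |\eta|\le1\},\qquad\mathcal H_j=\{|\ell(x_j)|\le1+|\eta|,\ |\eta|>1\}.
\]
Let $h_i=3\sqrt d\,e_i$. Since $|\eta\cdot h_i|\ge3|\eta|$ for some $i$, every $\ell\in\mathcal L_j\cup\mathcal H_j$ satisfies
\[
\sum_{i=1}^d\Delta^2_{h_i}\langle\ell\circ T_j\rangle(0)\ge\int_\R\big(3|\eta|-|t-\ell(x_j)|\big)_+\langle t\rangle^{-3}\dd t\gtrsim\min\{|\eta|^2,|\eta|\}.
\]
For the last inequality, note that the integrand is supported in $[-5,5]$ if $|\eta|\le1$. If $|\eta|>1$, its first factor is at least $|\eta|/2$ on $[-\frac12,\frac12]$. Integrating against $|\rho|$ and using \eqref{eq:second}, we obtain
\begin{equation}\label{eq:mass}
\int_{\mathcal L_j}|\eta|^2\dd|\rho|+|\rho|(\mathcal H_j)\le C.
\end{equation}
Define
\[
u(y)=\int_{\mathcal L_j}\beta(\ell(T_jy))\dd\rho,\qquad v(x)=\int_{\mathcal H_j}\beta(\ell(x))\dd\rho .
\]
Then $g\circ T_j=u+v\circ T_j$ for $|y|\le1$. By \eqref{eq:mass}, $|v|\le C$ and $|\partial^\alpha u|\le C_\alpha$ for $|\alpha|\ge2$.

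The term $|g|$ in $G$ serves to control the gradient of $u$. Let $|y|\le\frac12$ and $|h|=\frac12$. By Taylor's formula, the second bound in \eqref{eq:second} and $|v|\le C$,
\[
2|\nabla u(y)\cdot h|\le|u(y+h)|+|u(y-h)|+C\le2|u(y)|+C'.
\]
We conclude that
\begin{equation}\label{eq:u}
|\partial^\alpha u|\le C_\alpha\langle u\rangle\quad\text{on }\Ball_{1/2},\qquad|\alpha|\ge1.
\end{equation}

\emph{Step 3: the cost of one ellipsoid.} Since $\gamma$ is entire, we have pointwise
\begin{equation}\label{eq:taylor}
(\chi_j\circ T_j^{-1})\,\gamma(g)=\sum_{k\ge0}(\Psi_k\circ T_j^{-1})\,v^k,\qquad\Psi_k=\chi_j\,\frac{\gamma^{(k)}(u)}{k!}.
\end{equation}
Cauchy's estimate for $\gamma^{(i)}$ on a circle of radius $\Theta\ge1$ gives
\[
\frac{|\gamma^{(k+i)}(t)|}{k!}\le C_{i,\Theta}\,\Theta^{-k}e^{-t^2/2},\qquad t\in\R.
\]
By the chain rule, (a) and \eqref{eq:u}, the functions $\Theta^k\Psi_k$ therefore lie in a bounded subset of $\mathcal S(\R^d)$ that does not depend on $k$, $j$ or $g$. Put
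\[
S_j=\varphi(\|A_j\|)+\int_{\mathcal H_j}\varphi(\|w\|_1)\dd|\rho|,\qquad\omega=1+\frac{\varphi}{S_j}.
\]
The doubling constant of $\varphi$ also serves for $\omega$, and $\omega(\|A_j\|)\le2$. The components of $T_j^{-1}$ have gradients of $\ell_1$-norm at most $\sqrt d\,\|A_j\|$. So \eqref{eq:atom} and \eqref{eq:mass} yield
\[
\|\Psi_k\circ T_j^{-1}\|_{[\omega]}\le C_\Theta\Theta^{-k},\qquad\|v\|_{[\omega]}\le|\rho|(\mathcal H_j)+1\le C.
\]
By Proposition~\ref{prop:algebra}(i), the $k$th term of \eqref{eq:taylor} has norm at most $C_\Theta(C_*/\Theta)^k$, where $C_*\ge1$ is independent of $\Theta$. Choose $\Theta=2C_*$ and sum. Since $\varphi\le S_j\omega$, we get
\[
\|(\chi_j\circ T_j^{-1})\,\gamma(g)\|_{[\varphi]}\le CS_j.
\]

\emph{Step 4: summation.} By admissibility, $\varphi(t)\lesssim t\,\varphi(\lambda)/\lambda$ for $1\le t\le C\lambda$. Hence (c) gives
\[
\sum_j\varphi(\|A_j\|)\lesssim\frac{\varphi(\lambda)}{\lambda}\,\lambda^{\frac{d+1}2}\le\varphi_d(\lambda).
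\]
If $\ell\in\mathcal H_j$, then $|\ell(x_j)|<2|\eta|$, so the hyperplane $\{\ell=0\}$ meets $T_j(\Ball_2)$. By (d), each neuron lies in at most $C\lambda^{(d-1)/2}$ of the sets $\mathcal H_j$. Thus
\[
\sum_j\int_{\mathcal H_j}\varphi(\|w\|_1)\dd|\rho|\lesssim\lambda^{\frac{d-1}2}\lambda\lesssim\varphi_d(\lambda).
\]
With (a) this proves $\|\gamma(g)\|_{[\varphi]}\lesssim\sum_jS_j\lesssim\varphi_d(\lambda)\lesssim\varphi_d(\|g\|_{[\varphi]})$.
\end{proof}

\subsection{The lower bound}
For $t\in I$, let $\mathcal Af(t)$ be the mean of $f$ over the sphere $|x-x_0|=(t+2)/8$. This sphere lies in $\Omega$, and $\mathcal A(F\circ g_0)=F$ on $I$. Spherical averaging gains exactly the order lost in Proposition~\ref{prop:gauss}.

\begin{proposition}\label{prop:radial}
For every weight $\omega$ there holds $\|\mathcal Af\|_{[\omega_d]}\le C(d,K)\|f\|_{[\omega]}$, where the norms are taken on $I$ and $\Omega$ respectively.
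\end{proposition}
\begin{proof}
Choose a real non-zero $\tau\in\mathcal S(\R)$ with $\widehat\tau$ supported in $\{1\le|\xi|\le2\}$. Expand $\beta$ in terms of $\tau$ by Lemma~\ref{lem:ridgelet}. In view of \eqref{eq:doubling} and \eqref{eq:mink}, it suffices to show that
\[
\|\mathcal A\tau(\ell)\|_{[\omega_d]}\lesssim\omega(|w|).
\]
For $|w|\le1$ all derivatives of $\mathcal A\tau(\ell)$ are uniformly bounded, and the claim follows from \eqref{eq:atom} after a cutoff.

Let $|w|>1$. For $|z|\ge\frac1{16}$, the mean of $e^{iz\theta_1}$ over $\theta\in\mathbb S^{d-1}$ has the classical form \cite[Section~1.2]{So}
\[
\sum_\pm e^{\pm iz}a_\pm(z),\qquad|a_\pm^{(k)}(z)|\le C_k|z|^{-\frac{d-1}2-k}.
\]
For $d=1$ one has $a_\pm=\frac12$. Take $\chi\in C_c^\infty((\frac1{16},1))$ equal to one on $[\frac18,\frac38]$, and define
\[
\Psi_\pm(u,r)=\frac{\chi(r)}{2\pi}\,\mathrm{Re}\int\widehat\tau(\xi)e^{i\xi u}\,|w|^{\frac{d-1}2}a_\pm(\xi|w|r)\dd\xi .
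\]
The derivatives of $|w|^{(d-1)/2}a_\pm(\xi|w|r)$ in $(\xi,r)$ are bounded on the support of $\widehat\tau(\xi)\chi(r)$, uniformly in $w$. So the $\Psi_\pm$ are bounded in $\mathcal S(\R^2)$. With $r=(t+2)/8$, Fourier inversion gives
\[
\mathcal A\tau(\ell)(t)=|w|^{-\frac{d-1}2}\sum_\pm\Psi_\pm\big(\ell(x_0)\pm|w|r,\ r\big).
\]
Both arguments are affine in $t$. By \eqref{eq:atom}, the norm is at most $C|w|^{-(d-1)/2}\omega_d(|w|)\lesssim\omega(|w|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We use Proposition~\ref{prop:algebra}(ii) to pass between equivalent norms.

(i) The pair $(\gamma,\varphi_d)$ is admissible. So $F(u)=\int\gamma(p\cdot u+r)\dd\rho$ on $I^m$ for some $\rho$ with $\int\varphi_d(\|p\|_1+|r|)\dd|\rho|\lesssim\|F\|_{B_\sigma^{\varphi_d}}$. Consequently,
\begin{equation}\label{eq:Fg}
F\circ g=\int\gamma(p\cdot g+r)\dd\rho(p,r).
\end{equation}
An entire function acts continuously on a Banach algebra, so the integrand is norm continuous in $(p,r,g)$. We have $\|p\cdot g+r\|_{[\varphi]}\lesssim(1+M)(\|p\|_1+|r|)$. By Proposition~\ref{prop:gauss} and \eqref{eq:doubling}, the integrand has norm at most $C_M\varphi_d(\|p\|_1+|r|)$. Thus \eqref{eq:Fg} is a Bochner integral, and (i) follows. By dominated convergence, $F\circ g$ also depends continuously on $g$.

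(ii) Apply Proposition~\ref{prop:radial} to $f=F\circ g_0$.

(iii) Given $\lambda\ge1$, choose $a=C\lambda\ge\lambda$ such that $|g|<a$ whenever $\|g\|_{B_\sigma^\varphi}\le\lambda$. The single neuron $F=\sigma(a\,\cdot)$ has norm at most $\varphi_d(a)$ in $B_\sigma^{\varphi_d}(I)$. Applying (i) to $F$ and $g/a$, with $M=1$, gives the continuity and the upper bound.

For the lower bound, take $n$ as in Lemma~\ref{lem:diff} for the weight $\varphi_d$. As $\sigma$ is not a polynomial, $\Delta_h^n\sigma(t_0)\ne0$ for some $t_0$ and some $h\in(0,1]$. For large $\lambda$, part (ii) and Lemma~\ref{lem:diff}, with $t=t_0/\lambda$ and $\delta=h/\lambda$, give
\[
\|\sigma(\lambda g_0)\|_{B_\sigma^\varphi}\gtrsim\|\sigma(\lambda\,\cdot)\|_{[\varphi_d]}\gtrsim|\Delta_h^n\sigma(t_0)|\,\varphi_d(\lambda).
\]

The last assertion follows by applying (i) to $F(a\,\cdot)$ and $g/a$ with $a>\sup|g|$, and (ii) to $F(a\,\cdot)$.
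\end{proof}

\section{Deep networks and shallow approximation}\label{se:deep}
We now compare deep and shallow networks. For smooth activations the comparison is an identity of spaces. For ReLU it takes the form of a sharp approximation rate.

\subsection{Deep generalized Barron spaces}
A neuron in a later layer receives a function $g$ in place of an affine form. Following the recursive constructions of \cite{EW1,NN}, we charge it according to the norm of $g$.

\begin{definition}[Deep generalized Barron space]
Let $(\sigma,\varphi)$ be admissible, and let $\psi$ be a weight with $|\sigma(t)|\le C\psi(|t|)$. Put $X_1^{\varphi,\psi}=B_\sigma^\varphi(\Omega)$. Given $X_L=X_L^{\varphi,\psi}$, define $X_{L+1}$ by the norm
\[
\|f\|_{X_{L+1}}=\inf\Big\{\int\psi(\|g\|_{X_L})\dd|\rho|\;:\;f(x)=\int\sigma(g(x))\dd\rho(g)\ \text{on }\Omega\Big\},
\]
where $\rho$ ranges over finite signed Radon measures on $X_L$.
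\end{definition}
By induction, $X_L$ embeds continuously into $C_b(\Omega)$. It is a Banach space, being the quotient of a weighted space of measures by a closed subspace. The index $L$ counts hidden layers.

\begin{theorem}[Collapse of depth]\label{thm:depth}
For every $L\ge2$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\psi(t)\ge c\,(1+t)^{(d-1)/2}\varphi(t)$ for some $c>0$ and all $t\ge0$;
\item[(ii)] $X_L^{\varphi,\psi}=B_\sigma^\varphi(\Omega)$, with equivalent norms;
\item[(iii)] $X_L^{\varphi,\psi}\subset B_\sigma^\varphi(\Omega)$ as sets.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that $X_k\hookrightarrow X_{k+1}$ for every $\psi$. Take $\Psi\in\mathcal S(\R)$ equal to the identity on an interval containing all values of all functions in the unit ball of $X_k$. For $g$ in this ball, Lemma~\ref{lem:ridgelet} gives
\[
g=\iint\sigma(pg+r)R(p,r)\dd p\dd r .
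\]
By induction $X_k\supset X_1$ contains the constants. Hence this representation has bounded cost in $X_{k+1}$.

Assume (i), and suppose that $X_k=X_1$ with equivalent norms. By Theorem~\ref{thm:comp}(iii), any representation $f=\int\sigma(g)\dd\rho$ of finite cost in $X_{k+1}$ is a Bochner integral in $X_1$, and
\[
\|f\|_{X_1}\lesssim\int\varphi_d(\|g\|_{X_1})\dd|\rho|\lesssim\int\psi(\|g\|_{X_k})\dd|\rho|.
\]
So $X_{k+1}=X_1$ with equivalent norms, and (ii) follows by induction. Clearly (ii) implies (iii).

Assume (iii). The inclusion is continuous by the closed graph theorem. Since $g_0\in X_{L-1}$, we have for large $\lambda$
\[
\varphi_d(\lambda)\lesssim\|\sigma(\lambda g_0)\|_{X_1}\lesssim\|\sigma(\lambda g_0)\|_{X_L}\le\psi(\lambda\|g_0\|_{X_{L-1}})\lesssim\psi(\lambda).
\]
On bounded intervals (i) holds because $\psi\ge1$.
\end{proof}

\begin{remark}
If all layers carry the same norm function, $\psi=\varphi$, then depth leaves the space unchanged exactly when $d=1$. In higher dimensions the enlargement does not accumulate. For every $L$,
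\[
B_\sigma^{\varphi_d}\hookrightarrow X_L^{\varphi_d,\varphi_d}\hookrightarrow X_L^{\varphi,\varphi_d}=B_\sigma^\varphi .
\]
Under condition (i), the approximation rates and Tikhonov error bounds proved for $B_\sigma^\varphi$ in \cite[Section~3]{LZ} apply, with their other hypotheses unchanged, to targets in $X_L$. The approximating and reconstructing networks are still shallow.
\end{remark}

\subsection{Approximation rates for deep ReLU networks}
Let $\mathcal N_0=\{\ell:\|w\|_1+|b|\le1\}$ and
\[
\mathcal N_{L+1}=\Big\{\sum_{i=1}^na_i\ReLU(g_i)\;:\;n\in\mathbb N,\ g_i\in\mathcal N_L,\ \sum_i|a_i|\le1\Big\}.
\]
These are the ReLU networks of path norm at most one \cite{EW1,NN}. For $d,L\ge2$ they form an unbounded set in the shallow norm, and by homogeneity no norm function can change this. We therefore consider
\[
\Lambda_\varepsilon(f):=\inf\big\{\|h\|_{B^1}\;:\;\|f-h\|_{L^\infty(\Omega)}\le\varepsilon\big\}.
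\]

\begin{theorem}[Shallow cost of deep ReLU networks]\label{thm:relu}
Let $d\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $d$, such that for all $L\ge2$ and $0<\varepsilon\le\varepsilon_0$,
\[
c\,\varepsilon^{-\frac{d-1}2}\le\sup_{f\in\mathcal N_L}\Lambda_\varepsilon(f)\le C\,\varepsilon^{-\frac{d-1}2}.
\]
The upper bound holds for every difference $f$ of two convex $1$-Lipschitz functions on $\R^d$ with $|f(0)|\le1$.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to a convex function.} We have $\ReLU(u-v)=\max(u,v)-v$. Sorting the terms by the sign of $a_i$, one sees by induction that every $f\in\mathcal N_L$ is a difference of two convex $1$-Lipschitz functions; compare \cite{ZNL}. Also $|f(0)|\le1$. Split off the constant $f(0)$ and add $|x|$ to both convex functions. It then suffices to approximate a $2$-Lipschitz function $u$ such that $u(0)=0$ and $u-|x|$ is convex.

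\emph{Step 2: the approximant.} For $\lambda\ge1$ write $\Phi_\lambda=\Phi_{\lambda u}$. The substitution $p=\lambda\xi$ gives
\[
\Phi_\lambda(x)=\lambda u(x)+d\log\lambda+\log Z_\lambda,\qquad Z_\lambda=\int e^{-\lambda V(\xi)}\dd\xi,
\]
where $V(\xi)=u(x)+u^*(\xi)-x\cdot\xi$. The function $V$ is convex and non-negative, and it vanishes at any subgradient $\xi_0$ of $u$ at $x$. Hence $2V(\frac{\xi+\xi_0}2)\le V(\xi)$, and
\begin{equation}\label{eq:Z}
2^{-d}Z_\lambda\le Z_{2\lambda}\le Z_\lambda .
\end{equation}
It follows that $u_\lambda:=(\Phi_{2\lambda}-\Phi_\lambda)/\lambda$ satisfies $0\le u_\lambda-u\le d/\lambda$ on $\R^d$.

\emph{Step 3: its norm.} The function
\[
r_\lambda:=\lambda(u_{2\lambda}-u_\lambda)=\tfrac12\Phi_{4\lambda}-\tfrac32\Phi_{2\lambda}+\Phi_\lambda
\]
is bounded by $d$. Let $\nu_\lambda$ be the probability measure with density $e^{-\lambda V}/Z_\lambda$, and let $\bar\xi$ be its mean. By \eqref{eq:Z}, $\nu_{a\lambda}\le4^d\nu_\lambda$ for $a\in\{1,2,4\}$. The directional derivative $\partial_h^k\Phi_{a\lambda}(x)$ is the $k$th cumulant of $a\lambda\,h\cdot\xi$ under $\nu_{a\lambda}$. A cumulant of order $k\ge2$ is bounded by $C_k$ times the $k$th absolute moment about any point. Using \eqref{eq:tail}, we find
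\[
|\partial_h^k\Phi_{a\lambda}(x)|\le C_k\int|\lambda h\cdot(\xi-\bar\xi)|^k\dd\nu_\lambda\le C_k'\big(h\cdot\nabla^2\Phi_\lambda(x)h\big)^{k/2},\qquad k\ge2.
\]
Apply Lemma~\ref{lem:cover} to $G=\lambda u$. By (b), all derivatives of $r_\lambda\circ T_j$ of order at least two are uniformly bounded on $\Ball_1$. The function itself is bounded, so its gradient is bounded on $\Ball_{1/2}$. Thus the functions $\chi_j\cdot(r_\lambda\circ T_j)$ are bounded in $\mathcal S(\R^d)$. By \eqref{eq:atom}, (a) and (c),
\[
\|r_\lambda\|_{[1+t]}\lesssim\sum_j\|A_j\|\lesssim\lambda^{\frac{d+1}2}.
\]
The derivatives of $u_1$ are differences of cumulants of measures supported in a fixed ball, and $|u_1(0)|\le d$. So $\|u_1\|_{[1+t]}\lesssim1$. Since $d\ge2$,
\[
\|u_{2^n}\|_{[1+t]}\le\|u_1\|_{[1+t]}+\sum_{i=0}^{n-1}2^{-i}\|r_{2^i}\|_{[1+t]}\lesssim2^{n\frac{d-1}2}.
\]
Finally, $\beta(t)=\int\beta''(r)\ReLU(t-r)\dd r$ shows that $\|\cdot\|_{B^1}\lesssim\|\cdot\|_{[1+t]}$. Choosing $2d/\varepsilon\le2^n<4d/\varepsilon$ proves the upper bound.

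\emph{Step 4: the lower bound.} For $0<\delta\le1$ let $\omega(t)=\min\{1+t,1/\delta\}^2$, a weight with $K=4$. Put $\Psi(t)=\ReLU(t)(\beta(t)-\beta(2t))$. Then $\Psi\in C_c^\infty(\R)$ and
\[
\ReLU(t)=\sum_{j\ge0}2^{-j}\Psi(2^jt),\qquad|t|\le\tfrac12 .
\]
Given $h\in B^1$, normalize its neurons by homogeneity to $\|w\|_1+|b|=\frac12$. By \eqref{eq:atom} and \eqref{eq:mink},
\[
\|h\|_{[\omega]}\lesssim\|h\|_{B^1}\sum_{j\ge0}2^{-j}\omega(2^j)\lesssim\delta^{-1}\|h\|_{B^1}.
\]
We have $\omega_d(1/\delta)\ge\delta^{-(d+3)/2}$. So Proposition~\ref{prop:radial} and Lemma~\ref{lem:diff}, with $n=d+3$, give
\begin{equation}\label{eq:smoothmean}
|\Delta_\delta^n\mathcal Ah(t)|\lesssim\delta^{\frac{d+1}2}\|h\|_{B^1}
\end{equation}
whenever the nodes lie in $I$.

Let $c_0=1/(2\|g_0\|_{B^1})$. Discretizing a representing measure shows that $c_0g_0$ is a uniform limit on $\Omega$ of elements of $\mathcal N_1$. Since $\ReLU\circ\ReLU=\ReLU$, for every $L\ge2$ there is $f\in\mathcal N_L$ within $\varepsilon$ of $\ReLU(c_0g_0)$. If $\|f-h\|_{L^\infty}\le\varepsilon$, then $|\mathcal Ah-c_0\ReLU|\le2\varepsilon$ on $I$.

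Set $\delta=2^{n+2}\varepsilon/c_0$ and use the nodes $\delta,0,-\delta,\dots,-(n-1)\delta$, which lie in $I$ for small $\varepsilon$. The $n$th difference of $\ReLU$ at these nodes equals $\delta$. So the left side of \eqref{eq:smoothmean} is at least $c_0\delta-2^{n+1}\varepsilon=c_0\delta/2$. Hence $\|h\|_{B^1}\gtrsim\varepsilon^{-(d-1)/2}$.
\end{proof}

\begin{remark}
Step 3 bounds the norm $\|\cdot\|_{[1+t]}$, which dominates a multiple of $\|\cdot\|_{B^1}$. By Proposition~\ref{prop:algebra}(ii), both bounds of Theorem~\ref{thm:relu} therefore remain true if the shallow network has sigmoid or tanh activation and $\varphi(t)=1+t$.
\end{remark}

\section{Conclusion}\label{se:conclusion}
For admissible pairs, we have characterized the functions that act on $B_\sigma^\varphi$ by composition and the norm functions for which depth leaves the space unchanged. Both answers are given by $\varphi_d=(1+t)^{(d-1)/2}\varphi$. The same exponent gives the exact shallow cost of deep ReLU networks, and the worst case occurs with two hidden layers.

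Our constants depend on $d$, and those of Theorem~\ref{thm:depth} also depend on $L$. We have not tracked these dependences, so the results describe sharp orders in a fixed dimension. The proofs do not cover exponential norm functions or oscillatory activations, both of which occur in \cite{LZ}. It would be interesting to find the corresponding thresholds, and to determine the order in Theorem~\ref{thm:relu} when the error is measured in $L^2$.

\appendix
\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $c$ be the constant in \eqref{eq:tail}. Since $\mu_x$ is supported in $\{|p|\le\lambda\}$, we have $|\bar p|\le\lambda$ and $\Sigma\le\lambda^2\mathrm{Id}$.

\emph{Step 1: local estimates.} We claim that, for some $C_1=C_1(d)\ge1$,
\begin{equation}\label{eq:local}
|\Sigma(x)^{1/2}h|\le c\quad\Longrightarrow\quad\Delta_h^2G(x)\le C\ \text{ and }\ \Sigma(x+h)\le C_1\Sigma(x).
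\end{equation}
Write $\bar p=\bar p(x)$ and $z=\Sigma(x)^{-1/2}(p-\bar p)$, so that $|h\cdot(p-\bar p)|\le c|z|$. Since $G(x)=\sup_p(x\cdot p-G^*(p))$, the bounds \eqref{eq:tail} give
\[
x\cdot p-G^*(p)-G(x)=\log\frac{q(z)}{\sup q}\le C-2c|z|.
\]
Therefore
\[
G(x\pm h)-G(x)\mp h\cdot\bar p=\sup_p\big(\pm h\cdot(p-\bar p)+x\cdot p-G^*(p)-G(x)\big)\le C.
\]
Adding the two inequalities bounds $\Delta_h^2G(x)$.

By Jensen's inequality, $\int e^{h\cdot(p-\bar p)}\dd\mu_x\ge1$. Hence $\dd\mu_{x+h}\le e^{h\cdot(p-\bar p)}\dd\mu_x$. For every $\zeta\in\R^d$ it follows that
\[
\zeta\cdot\Sigma(x+h)\zeta\le\int\big(\zeta\cdot(p-\bar p)\big)^2\dd\mu_{x+h}\le C\,|\Sigma(x)^{1/2}\zeta|^2\int|z|^2e^{-c|z|}\dd z .
\]
This proves \eqref{eq:local}.

\emph{Step 2: a slowly varying metric.} Put
\[
M=9dC_1/c^2,\qquad H=M(\Sigma+\mathrm{Id}),\qquad E(x,r)=\{x+h:|H(x)^{1/2}h|<r\}.
\]
Let $x'=x+h\in E(x,3)$. Then $|h|<1$ and $|\Sigma(x)^{1/2}h|\le c/\sqrt{C_1}$. By \eqref{eq:local}, $\Sigma(x')\le C_1\Sigma(x)$, and so $|\Sigma(x')^{1/2}h|\le c$. We may thus apply \eqref{eq:local} at $x'$ with increment $-h$. This gives
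\begin{equation}\label{eq:slow}
C_1^{-1}H(x)\le H(x')\le C_1H(x),\qquad x'\in E(x,3).
\end{equation}

\emph{Step 3: the partition.} Let $r_0=1/(4+4C_1)$. Choose a maximal family of points $x_j\in\overline\Omega$ for which the sets $E(x_j,r_0)$ are disjoint. It is finite because $\mathrm{Id}\le H\le2M\lambda^2\mathrm{Id}$. Set $A_j=H(x_j)^{1/2}$. Then $T_j(\Ball_r)=E(x_j,r)$ and $1\le\|A_j\|\le C\lambda$.

For $x\in\overline\Omega$, the set $E(x,r_0)$ meets some $E(x_j,r_0)$. By \eqref{eq:slow}, $|A_j(x-x_j)|<r_0+C_1r_0=\frac14$. So the sets $E(x_j,\frac14)$ cover $\overline\Omega$.

If $E(x_i,3)$ meets $E(x_j,3)$, then \eqref{eq:slow} gives $\|A_iA_j^{-1}\|\le C_1$ and $\|A_jA_i^{-1}\|\le C_1$. Thus $E(x_i,r_0)$ lies in $E(x_j,3+4C_1)$ and occupies at least a fixed fraction of its volume. By disjointness, each $E(x_j,3)$ meets at most $C$ of the sets $E(x_i,3)$.

Take $\theta\in C_c^\infty(\Ball_{1/2})$ with $\theta=1$ on $\Ball_{1/4}$. Let $\theta_j=\theta\circ T_j^{-1}$, and define
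\[
\chi_j=\Big(\theta_j\prod_{i<j}(1-\theta_i)\Big)\circ T_j .
\]
Then $\sum_j\chi_j\circ T_j^{-1}=1-\prod_j(1-\theta_j)=1$ on $\Omega$. At most $C$ factors in $\chi_j$ differ from one on $\Ball_1$, and each has uniformly bounded derivatives. This proves (a).

For $|y|\le1$ and $x=T_jy$, \eqref{eq:slow} gives
\[
A_j^{-1}\Sigma(x)A_j^{-1}\le\frac{C_1}{M}\,\mathrm{Id}=\frac{c^2}{9d}\,\mathrm{Id}.
\]
This is the first part of (b). The second follows from \eqref{eq:local} with increment $A_j^{-1}h$.

\emph{Step 4: counting.} We have $H=\nabla^2U$ for the strictly convex function $U=M(\Phi_G+\frac12|x|^2)$. All sets $E(x_j,3)$ lie in $Q=[-1,2]^d$, where $|\nabla U|\le C\lambda$. The injectivity of $\nabla U$ and the divergence theorem give
\[
\int_Q\det H=|\nabla U(Q)|\le C\lambda^d,\qquad\int_Q\operatorname{tr}H\le C\lambda .
\]
By \eqref{eq:slow}, the integral of $(\det H\cdot\operatorname{tr}H)^{1/2}$ over $E(x_j,1)$ is at least a constant multiple of $\|A_j\|$. Bounded overlap and the Cauchy--Schwarz inequality now yield
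\[
\sum_j\|A_j\|\lesssim\Big(\int_Q\det H\Big)^{1/2}\Big(\int_Q\operatorname{tr}H\Big)^{1/2}\lesssim\lambda^{\frac{d+1}2}.
\]
This proves (c).

For $d=1$, property (d) is the bounded overlap. For $d\ge2$, let $P$ be a hyperplane and $H_P$ the Hessian of $U|_P$. Suppose that $P$ meets $E(x_j,2)$. Then $P\cap E(x_j,3)$ contains a unit ball for the quadratic form $H_P(x_j)$. By \eqref{eq:slow}, the integral of $(\det H_P)^{1/2}$ over this set is bounded below by a positive constant. The number of such $j$ is therefore at most
\[
C\int_{P\cap Q}(\det H_P)^{1/2}\lesssim\Big(\int_{P\cap Q}\det H_P\Big)^{1/2}\lesssim\lambda^{\frac{d-1}2}.
\]
In the last step we used that $\nabla(U|_P)$ is injective and bounded by $C\lambda$ on $P\cap Q$.
\end{proof}

\end{document}
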